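# Minimax Rates for Anomaly Ranking with Mass Volume Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is concerned with learning, from unlabeled data, a scoring function whose Mass Volume curve is uniformly close to the optimal one. Clémençon and Thomas (2018) obtained the rate $n^{-\gamma/(4(1+\gamma))}$, at best $n^{-1/8}$, when the density has margin exponent $\gamma$ and its level sets lie in a class with Rademacher average of order $n^{-1/2}$. We show that the minimax rate under these assumptions is $n^{-1/2}$. For classes of VC dimension $V$ it is $((V+\log n)/n)^{(1+\gamma)/(2+\gamma)}$, logarithm included. Both rates are attained by one algorithm without tuning parameters, which merges separately estimated level sets into a nested family. A randomized variant satisfies an oracle inequality at all mass levels at once, without a margin condition and without assuming that the class contains any level set.

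## 1 Introduction

In monitoring and fraud detection, an operator can inspect only a few observations and needs them ordered from the most to the least suspicious. The Mass Volume curve (MV curve) of Clémençon and Jakubowicz (2013) evaluates such an ordering. At each $\alpha$, it records the volume of the highest-scored region of probability $\alpha$. The density has the lowest possible curve, so learning a good ordering amounts to estimating all minimum volume sets by a *nested* family.

Estimation of a single level set is well understood (Polonik, 1995; Scott and Nowak, 2006), but estimates computed at different levels need not be nested. The A-Rank algorithm of Clémençon and Thomas (2018) takes their successive unions. Errors then accumulate, and Theorem 4 of that paper gives the sup norm rate $n^{-\gamma/(4(1+\gamma))}$. Goix et al. (2015) reach $n^{-1/2}$ for the related Excess-Mass curve. Their nesting step needs unions of empirical maximizers to remain maximizers, which is guaranteed when the class is stable under union and intersection. Under Hölder smoothness, Ohn (2026) obtains dimension-dependent rates for the excess volume near a prescribed mass level.

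We determine the minimax rates for the sup norm loss. We also remove two restrictions discussed by Clémençon and Thomas: that the class contains the level sets, and that the mass levels stay in a fixed interval $[0,1-\varepsilon]$.

The paper is organized as follows. Section 2 fixes the framework, and Section 3 describes the algorithm. Upper bounds are stated in Section 4 and lower bounds in Section 5. Proofs are in the Appendix.

Several ingredients come from earlier work. Summing indicators of estimated level sets is the *silhouette* construction (Müller and Sawitzki, 1991; Polonik, 1998). Merging predictors for different thresholds through an online game comes from omniprediction. The closest work is Gibbs and Tibshirani (2025), who reach $n^{-1/2}$ up to logarithms for binary labels; see also Okoroafor et al. (2025), Liu et al. (2026) for second-order weights, and Noarov and Roth (2026) for derandomization. Our weights are the iProd weights of Koolen and van Erven (2015), which extend those of Gaillard et al. (2014). That second-order bounds adapt to margin conditions is known from Koolen et al. (2016). The exponent $(1+\gamma)/(2+\gamma)$ is classical for a single classification problem (Massart and Nédélec, 2006; see Hanneke et al., 2026, concerning the logarithmic factor). Our contribution concerns all levels simultaneously: a nesting procedure that works for an infinite reference measure and preserves fast rates, together with lower bounds showing that its cost is unavoidable.

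## 2 Background and Preliminaries

### 2.1 Framework and Notations

We observe i.i.d. variables $X_1,\dots,X_{2n}$, $n\ge4$, in a Borel set $\mathcal X\subset\mathbb R^d$. Their law $F$ has a density $f$ with respect to Lebesgue measure $\lambda$. The empirical measure of $X_1,\dots,X_n$ is $\widehat F$. Sets are identified with their indicators, and $F(a)$, $\lambda(a)$ denote integrals. The letter $C$ stands for universal constants. As usual, suprema and selections are assumed measurable, and volumes are treated as known.

A scoring function is an integrable map $s:\mathcal X\to\mathbb R_+$. For $\alpha\in(0,1)$, put
$$z_\alpha=\inf\{z:F\{s\ge z\}\le\alpha\},\qquad \mathrm{MV}_s(\alpha)=\lambda\{s\ge z_\alpha\}.$$
We have $F\{s\ge z_\alpha\}\ge\alpha$, with equality if $s(X_1)$ has no atoms. Moreover,
$$F\{s\ge z\}>\alpha\ \Longrightarrow\ \mathrm{MV}_s(\alpha)\le\lambda\{s\ge z\}.\tag{1}$$
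The optimal curve is $\mathrm{MV}^*(\alpha)=\inf\{\lambda(\Omega):F(\Omega)\ge\alpha\}$, with $\inf\emptyset=\infty$. For $\varepsilon\in(0,1)$, the loss is
$$d_\varepsilon(s,f)=\sup_{0<\alpha\le1-\varepsilon}\{\mathrm{MV}_s(\alpha)-\mathrm{MV}^*(\alpha)\}.$$

Let $\mathcal G$ be a class of sets of finite volume containing $\emptyset$, of VC dimension at most $V\in[1,\infty]$. Its Rademacher average is $\mathcal R_n=\mathbb E\sup_{G\in\mathcal G}|n^{-1}\sum_{i\le n}\epsilon_i\mathbb I_G(X_i)|$. For $\delta\in(0,1)$, set
$$\phi=2\mathcal R_n+\sqrt{\frac{\log(2/\delta)}{2n}},\qquad \Lambda=\log\frac{2n^4}{\delta}.$$
By symmetrization and McDiarmid's inequality, $\sup_{\mathcal G}|\widehat F-F|\le\phi$ with probability at least $1-\delta/2$.

### 2.2 Minimum Volume Sets

Let $Q^*(\alpha)$ be the $(1-\alpha)$-quantile of $f(X_1)$, with $Q^*(1)=0$, and let $\Omega^*_\alpha=\{f\ge Q^*(\alpha)\}$. Theorem 4 of Clémençon and Thomas (2018) uses the following conditions, with $\alpha_0=1-\varepsilon$.

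- **(A1)** $f$ is bounded.
- **(A2)** $f(X_1)$ has no atoms.
- **(C1)** $\Omega^*_\alpha\in\mathcal G$ for all $\alpha\in(0,1)$ with $\alpha\le\alpha_0$.
- **(C2)** $\mathcal R_n=O(n^{-1/2})$.
- **(C3)** $\mathrm{MV}^*$ has derivative $1/Q^*$, and this derivative belongs to $L\log L$.
- **(C4)** $\sup_{t>0}\lambda\{x\in\mathcal X:|f(x)-t|\le u\}=O(u^\gamma)$ as $u\to0$.

Taking $t=u$ in (C4) shows that $\lambda(\mathcal X)<\infty$. Under (A2), $\Omega^*_\alpha$ has mass $\alpha$ and volume $\mathrm{MV}^*(\alpha)$. Since $f\ge Q^*(\beta)$ on $\Omega^*_\beta$, it follows that
$$\mathrm{MV}^*(\beta)-\mathrm{MV}^*(\alpha)\le\frac{\beta-\alpha}{Q^*(\beta)}\qquad(\alpha\le\beta,\ 0<\beta<1).\tag{2}$$

We use a weaker margin condition, with constants $\gamma>0$ and $L\ge1$.

- **(M)** $F\{|f-t|\le uf\}\le Lu^\gamma$ for all $t\ge0$ and $u>0$.

The inequality is automatic at $t=0$. Condition (M) follows from (A1) and (C4), because its left side is at most $\|f\|_\infty\lambda\{|f-t|\le u\|f\|_\infty\}$. It makes the distribution function of $\log f(X_1)$ Hölder of order $\gamma$. Hence it implies (A2) and forces $\gamma\le1$.

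### 2.3 Excess Mass

For $t\ge0$ and integrable $a:\mathcal X\to[0,1]$, let
$$H_t(a)=F(a)-t\lambda(a),\qquad E(t)=\int(f-t)_+\,d\lambda,\qquad\Omega_t=\{f>t\}.$$
The *regret* of $a$ at level $t$ is affine in $a$ and equals
$$\mathcal E_t(a)=E(t)-H_t(a)=\int|a-\mathbb I_{\Omega_t}|\,|f-t|\,d\lambda.\tag{3}$$
As $H_t(a)$ is nonincreasing in $t$,
$$\mathcal E_t(a)\le\mathcal E_{t'}(a)+E(t)-E(t')\qquad(t\le t').\tag{4}$$

## 3 The S-Rank Algorithm

### 3.1 Adaptive Choice of the Levels

Put $\widehat H_t=\widehat F-t\lambda$ and $\widehat E(t)=\sup_{G\in\mathcal G}\widehat H_t(G)$. Equivalently,
$$\widehat E(t)=\max_{0\le k\le n}\Big(\frac kn-t\inf\{\lambda(G):G\in\mathcal G,\ \widehat F(G)\ge k/n\}\Big),$$
infeasible values of $k$ being omitted. Thus $\widehat E$ is obtained from $n$ separate empirical minimum volume problems.

The function $\widehat E:[0,\infty)\to[0,1]$ is continuous and nonincreasing. We can therefore choose levels $\infty=t_0>t_1>\dots>t_n>t_{n+1}=0$ with
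$$\widehat E(t_{j+1})-\widehat E(t_j)\le1/n\qquad(0\le j\le n),\tag{5}$$
where $\widehat E(\infty)$ is the limit. We then choose sets $\Gamma_j\in\mathcal G$ with
$$\widehat H_{t_j}(\Gamma_j)\ge\max\{0,\widehat E(t_j)-1/n\}\qquad(1\le j\le n).\tag{6}$$
In particular $t_j\lambda(\Gamma_j)\le1$.

### 3.2 Weighted Silhouettes

Given positive weights $w_1,\dots,w_n$, let $g=\sum_jw_j\mathbb I_{\Gamma_j}$ and $W_j=\sum_{k>j}w_k$. For $\mu\ge0$, cut $g-\mu$ into horizontal slices:
$$a_j^\mu=\min\Big\{1,\frac{(g-\mu-W_j)_+}{w_j}\Big\},\qquad \Psi(\mu)=\mu+\sum_jw_jt_j\lambda(a_j^\mu).$$
The function $\Psi$ is continuous, piecewise linear, and tends to infinity. Let $\mu$ be its smallest minimizer on $[0,\infty)$, and set $a_j=a_j^\mu$. The loss from replacing $\Gamma_j$ by $a_j$, evaluated at an observation $x$, is
$$\ell_j(x)=\big(\mathbb I_{\Gamma_j}(x)-t_j\lambda(\Gamma_j)\big)-\big(a_j(x)-t_j\lambda(a_j)\big).$$

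The slices are nested and lose nothing on weighted average. The shift $\mu$ keeps the losses bounded even when $\lambda$ is infinite.

**Lemma 1** (Rearrangement). *For all positive weights:*

1. *$a_1\le\dots\le a_n$;*
2. *$t_j\lambda\{a_j>0\}\le1$, and hence $|\ell_j|\le2$;*
3. *$\sum_jw_j\ell_j(x)\le0$ for every $x\in\mathcal X$.*

### 3.3 The Ranking Algorithm

The second half of the sample moves weight towards the levels that have lost most.

**Algorithm 1** (S-Rank).

1. Compute $(t_j,\Gamma_j)_{1\le j\le n}$ from $X_1,\dots,X_n$.
2. Let $\mathcal N=\{2^{-k}:2\le k\le\lceil\log_2n\rceil\}$. Set $\Pi^0_{j,\eta}=1$ for $1\le j\le n$ and $\eta\in\mathcal N$.
3. For $i=1,\dots,n$, let $a^i_j,\ell^i_j$ be the slices and losses for the weights $w^i_j=\sum_{\eta\in\mathcal N}\eta\,\Pi^{i-1}_{j,\eta}$. Update
$$\Pi^i_{j,\eta}=\Pi^{i-1}_{j,\eta}\big(1+\eta\,\ell^i_j(X_{n+i})\big).$$
4. With $\bar a_j=n^{-1}\sum_ia^i_j$ and $A_j=\{\bar a_j>1/2\}$, output
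$$\hat s(x)=\sum_{j=1}^n\mathbb I_{A_j}(x)+e^{-\|x\|^2}.$$

The last term only breaks ties. We put $\bar a_0=0$ and $A_0=\emptyset$.

**Proposition 1** (Cost of nesting). *With probability at least $1-\delta/2$, for all $1\le j\le n$ and $0<\eta\le1/4$,*
$$H_{t_j}(\Gamma_j)-H_{t_j}(\bar a_j)\le\frac{2\eta}n\sum_{i=1}^nF\big((\ell^i_j)^2\big)+\frac{2\Lambda}{n\eta}.\tag{7}$$
*In particular, the left side is at most $8\sqrt{\Lambda/n}$.*

## 4 Performance Bounds

### 4.1 Rates under the Margin Condition

Define
$$\rho_n(v)=L^{\frac1{2+\gamma}}\Big(\frac vn\Big)^{\frac{1+\gamma}{2+\gamma}}.$$
For $q\ge0$, let $b_q=\sup_{t\ge q}\inf_{G\in\mathcal G}\mathcal E_t(G)$ be the bias of $\mathcal G$ above level $q$. Let $\beta_q(r)=\inf\{F(A):\lambda(A)<\infty,\ \mathcal E_q(A)\le r\}$. The main case is $q=0$, for which $\beta_0(r)\ge1-r$.

**Theorem 1** (Adaptive rate). *Assume (M), fix $q\ge0$, and let*
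$$r=C\big(b_q+\min\{\phi,\rho_n(V)\}+\rho_n(\Lambda)\big)$$
*for a sufficiently large universal $C$. With probability at least $1-\delta$,*
$$\mathrm{MV}_{\hat s}(\alpha)\le\mathrm{MV}^*(\alpha+r)\qquad\text{for all }0<\alpha<\beta_q(r).$$

The algorithm uses none of $\gamma,L,V,q,\delta,\varepsilon$. Neither the density nor its support has to be bounded. For $q=0$, inequality (2) gives $d_\varepsilon(\hat s,f)\le r/Q^*(1-\varepsilon/2)$ simultaneously for all $\varepsilon\ge2r$, so $\varepsilon$ may tend to zero with $n$.

**Corollary 1** (Sup norm rates). *Assume (M), and (C1) for some $\alpha_0\in(1-\varepsilon,1]$. With probability at least $1-\delta$,*
$$d_\varepsilon(\hat s,f)=O(n^{-1/2})\ \text{ under (C2)},\qquad d_\varepsilon(\hat s,f)=O\bigg(\Big(\frac{V+\log n}n\Big)^{\frac{1+\gamma}{2+\gamma}}\bigg)\ \text{ if }V<\infty.$$
*If $\alpha_0=1$ and $\lambda(\mathcal X)<\infty$, then for every $n\ge4$, with the same probability,*
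$$d_\varepsilon(\hat s,f)\le\frac{C\lambda(\mathcal X)}\varepsilon\big(\min\{\phi,\rho_n(V)\}+\rho_n(\Lambda)\big).\tag{8}$$

**Example 1** (Gaussian distributions). For a nondegenerate Gaussian law in dimension $d\ge2$, $-\log f(X_1)$ is a translate of a Gamma$(d/2)$ variable, whose density is at most $1$. So (M) holds with $\gamma=1$ and $L=3$, although (C4) fails. Taking $\mathcal G$ to be the ellipsoids gives $r\le C((d^2+\Lambda)/n)^{2/3}$.

Corollary 1 needs (C1) slightly beyond $1-\varepsilon$. The next result covers the boundary case, and thus the exact hypotheses of Clémençon and Thomas. Its estimator is less practical, as it searches over nested families and depends on $\varepsilon$, $\delta$ and the constant in (C2).

**Proposition 2** (Boundary case). *Assume $\lambda(\mathcal X)<\infty$, (A2), (C2), and (C1) with $\alpha_0=1-\varepsilon$. There is an estimator $\check s$ such that $d_\varepsilon(\check s,f)=O(n^{-1/2})$ with probability at least $1-\delta$.*

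### 4.2 An Oracle Inequality

Without (C1), the best sets of $\mathcal G$ at different masses may be far from nested. One scoring function can still compete with all of them, and even with their convex combinations. Let
$$\mathrm{MV}_{\mathcal G}(\alpha)=\inf\{\lambda(a):a\in\operatorname{conv}(\mathcal G),\ F(a)\ge\alpha\}.$$

Only the output step changes. Take a countable partition of $\mathcal X$ into cells $K$ with $F(K)\le1/n$ and $t_1\lambda(K)\le1/n$. Any sufficiently fine cubic grid works. If $f\le M$, cubes of volume $1/(n\max\{M,t_1\})$ suffice. Let $U(x)$ be constant on each cell, with independent uniform values in $(0,1)$. For $k=jn+l$, with $0\le j<n$ and $1\le l\le n$, define
$$\psi_k=\Big(1-\frac ln\Big)\bar a_j+\frac ln\bar a_{j+1},\qquad B_k=\{\psi_k>U\},\qquad\tilde s=\sum_{k=1}^{n^2}\mathbb I_{B_k}.$$

**Theorem 2** (Oracle inequality). *For any density $f$, any class $\mathcal G$ and any such partition, with probability at least $1-\delta$,*
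$$\mathrm{MV}_{\tilde s}(\alpha)\le\mathrm{MV}_{\mathcal G}\Big(\alpha+C\big(\mathcal R_n+\sqrt{\Lambda/n}\big)\Big)\qquad\text{for all }\alpha\in(0,1).$$

## 5 Minimax Lower Bounds

Take $\mathcal X=[0,2]$. Let $\mathcal F(\mathcal G,\gamma)$ consist of the densities $f\le1$ that satisfy (C3) and, for all $t,u>0$,
$$\{f\ge t\}\in\mathcal G,\qquad\lambda\{|f-t|\le u\}\le14u^\gamma.$$
These densities also satisfy (A1), (A2), (C4), (C1) with $\alpha_0=1$, and (M) with $L=14$.

**Theorem 3** (Lower bounds). *Let $0<\gamma\le1$ and $0<\varepsilon\le1/4$. There is $c>0$, depending only on $\gamma$, such that the following hold. The infima are over all estimators, possibly randomized.*

1. *Let $4\le V\le n$, and let $\mathcal G$ consist of the unions of at most $\lfloor V/2\rfloor$ intervals, a class of VC dimension at most $V$. Then*
$$\inf_{s_n}\sup_{f\in\mathcal F(\mathcal G,\gamma)}\mathbb P_f\Big\{d_\varepsilon(s_n,f)\ge c\Big(\frac{V+\log n}n\Big)^{\frac{1+\gamma}{2+\gamma}}\Big\}\ge\frac25.$$
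2. *There is a fixed class $\mathcal G_*$, with $\mathcal R_n\le Cn^{-1/2}$ for all $n$ and all densities $f\le1$, such that for every $n\ge4$,*
$$\inf_{s_n}\sup_{f\in\mathcal F(\mathcal G_*,\gamma)}\mathbb P_f\big\{d_\varepsilon(s_n,f)\ge cn^{-1/2}\big\}\ge\frac25.$$

Both bounds match (8) up to constants. Under (C2) alone, the margin exponent therefore has no influence on the minimax rate. For VC classes, the term $\log n$ is needed already for unions of two intervals.

## 6 Conclusion

The minimax sup norm rate for anomaly ranking is $n^{-1/2}$ under a global Rademacher bound, and $((V+\log n)/n)^{(1+\gamma)/(2+\gamma)}$ over VC classes. Estimating each level separately and then merging the estimates attains both rates. We do not settle whether the factor $\sqrt{\log n}$ in Theorem 2 is necessary, and we do not address the cost of computing volumes.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

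If $a_j^\mu(x)>0$, then $g(x)-\mu>W_j=W_{j+1}+w_{j+1}$, so $a_{j+1}^\mu(x)=1$. This proves assertion 1.

At the minimizer, the right derivative of $\Psi$ is nonnegative:
$$1-\sum_kt_k\lambda\{W_k<g-\mu\le W_{k-1}\}\ge0.$$
The set $\{a_j>0\}$ is the disjoint union of the displayed sets with $k\le j$, and $t_k\ge t_j$ for these $k$. This gives $t_j\lambda\{a_j>0\}\le1$. Both brackets defining $\ell_j$ then lie in $[-1,1]$, which proves assertion 2.

For every $\mu\ge0$ we have $\sum_jw_ja^\mu_j=(g-\mu)_+$. Fix $x$, and choose $k$ such that $a^0_j(x)=0$ for $j<k$ and $a^0_j(x)=1$ for $j>k$. Then
$$\sum_jw_jt_j\big(\mathbb I_{\Gamma_j}(x)-a^0_j(x)\big)=\sum_jw_j(t_j-t_k)\big(\mathbb I_{\Gamma_j}(x)-a^0_j(x)\big)\ge0,$$
because every term on the right is nonnegative. Integrating gives $\Psi(0)\le\sum_jw_jt_j\lambda(\Gamma_j)$. Since $g-(g-\mu)_+\le\mu$,
$$\sum_jw_j\ell_j(x)\le\Psi(\mu)-\sum_jw_jt_j\lambda(\Gamma_j)\le\Psi(\mu)-\Psi(0)\le0.\qquad\square$$

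### A.2 Proof of Proposition 1

Condition on $X_1,\dots,X_n$. By Lemma 1, all the products $\Pi^i_{j,\eta}$ are positive, and
$$\sum_{j,\eta}\Pi^i_{j,\eta}-\sum_{j,\eta}\Pi^{i-1}_{j,\eta}=\sum_jw^i_j\ell^i_j(X_{n+i})\le0.$$
Hence $\Pi^n_{j,\eta}\le n|\mathcal N|\le n^2$.

The function $\ell^i_j$ is determined before $X_{n+i}$ is observed. Also $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$. Consequently
$$\frac1{\Pi^k_{j,\eta}}\exp\Big(\sum_{i\le k}\big[\eta F(\ell^i_j)-2\eta^2F((\ell^i_j)^2)\big]\Big),\qquad0\le k\le n,$$
is a positive supermartingale starting at $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ its final value is at most $2n^2/\delta$ for all $j$ and all $\eta\in\mathcal N$. Taking logarithms gives (7) for $\eta\in\mathcal N$, with $\Lambda$ in place of $2\Lambda$.

For $\eta\in[1/n,1/4]$, use an element of $\mathcal N\cap[\eta/2,\eta]$. For $\eta<1/n$, (7) holds because its left side is at most $2$.

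For the last claim, use $|\ell^i_j|\le2$ and $\eta=\frac12\sqrt{\Lambda/n}$. If this value exceeds $1/4$, the claim is trivial. $\square$

### A.3 Proof of Theorem 1

Define
$$\mathcal G_t=\{G\in\mathcal G:\widehat H_t(G)\ge\widehat E(t)-2/n\},\qquad\Delta=\sup_{t\ge q}\sup_{G\in\mathcal G_t}\mathcal E_t(G).$$
We need the following lemma, proved in Appendix B.

**Lemma 2.** *Under (M), with probability at least $1-\delta/2$,*
$$\Delta\le C\big(b_q+\min\{\phi,\rho_n(V+\Lambda)\}\big).$$

Work on the events of Lemma 2 and Proposition 1. Put $u=(\Lambda/(nL))^{1/(2+\gamma)}$ and
$$\rho=\rho_n(\Lambda)=Lu^{1+\gamma}=\Lambda/(nu)\ge1/n.$$
We may assume $u\le1$, since otherwise $r>1$ and the statement is trivial. As $\rho_n$ is subadditive, the constant in $r$ can be chosen so that $r\ge14\Delta+200\rho$.

**First step: regret at the chosen levels.** Let $t=t_j\ge q$ with $1\le j\le n$. Put $e_i=\mathcal E_t(a^i_j)+\mathcal E_t(\Gamma_j)$. Splitting according to whether $|f-t|\le uf$, conditions (M) and (3) give
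$$F|\mathbb I_{\Gamma_j}-a^i_j|\le Lu^\gamma+e_i/u.$$
The function $\ell^i_j$ differs from $\mathbb I_{\Gamma_j}-a^i_j$ by a constant, so its variance obeys the same bound. Its mean is at most $\min\{2,e_i\}$ in absolute value. Hence
$$F((\ell^i_j)^2)\le Lu^\gamma+3e_i/u.$$
Let $R=\mathcal E_t(\bar a_j)$. Since $\mathcal E_t(\Gamma_j)\le\Delta$, inequality (7) with $\eta=u/12$ yields
$$R-\Delta\le\rho/6+(R+\Delta)/2+24\rho.$$
Thus $R\le3\Delta+49\rho$. Pointwise, $|\mathbb I_{A_j}-\mathbb I_{\Omega_t}|\le2|\bar a_j-\mathbb I_{\Omega_t}|$, so
$$\mathcal E_{t_j}(A_j)\le6\Delta+98\rho.$$

**Second step: intermediate levels.** We claim that, for $0\le j\le n$ and every finite $t\in[t_{j+1},t_j]$ with $t\ge q$,
$$\mathcal E_t(A_j)\le7\Delta+100\rho\le r/2.\tag{9}$$
For $j\ge1$, (5) and (6) give
$$\widehat E(t)\ge\widehat H_t(\Gamma_j)\ge\widehat H_{t_j}(\Gamma_j)\ge\widehat E(t)-2/n.$$
Hence $\Gamma_j\in\mathcal G_t$ and $(t_j-t)\lambda(\Gamma_j)\le2/n$. It follows that
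$$E(t)\le H_t(\Gamma_j)+\Delta\le E(t_j)+2/n+\Delta,$$
and (4) gives (9).

For $j=0$ and $T>t$, choose $G_T\in\mathcal G$ with $\widehat H_T(G_T)\ge\max\{0,\widehat E(T)-1/n\}$. By (5), $G_T\in\mathcal G_t$. Since $\lambda(G_T)\le1/T$ and $F\ll\lambda$, we have $H_t(G_T)\to0$ as $T\to\infty$. Therefore $\mathcal E_t(\emptyset)\le\Delta$.

**Third step: the MV curve.** Let $0<\alpha<\beta_q(r)$ and $B=\{\hat s\ge z_\alpha\}$. Spheres are Lebesgue null, so $\hat s$ has an atomless law under $F$, and $F(B)=\alpha$.

Let $k$ be the largest index in $\{0,\dots,n\}$ with $t_k\ge q$. Applying (9) at $t=q$ shows that $F(A_k)\ge\beta_q(r)>\alpha$. Each $A_j=\{\hat s>n-j+1\}$ is comparable with $B$ for inclusion. Hence $A_j\subset B\subset A_{j+1}$ for some $j<k$.

At the positive level $t=t_{j+1}\ge q$, (3) and (9) give
$$\mathcal E_t(B)\le\mathcal E_t(A_j)+\mathcal E_t(A_{j+1})\le r.$$
For any $\Omega$ of finite volume with $F(\Omega)\ge\alpha+r$, we get
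$$\alpha-t\lambda(B)\ge H_t(\Omega)-r\ge\alpha-t\lambda(\Omega).$$
Thus $\lambda(B)\le\mathrm{MV}^*(\alpha+r)$. $\square$

### A.4 Proof of Corollary 1

Take $q=Q^*(\alpha_0)$, so that $F(\Omega_q)=\alpha_0$. For $t\ge q$, either $\Omega_t$ is null, or $\Omega^*_\alpha$ increases to $\Omega_t$ almost everywhere as $\alpha\uparrow F(\Omega_t)$. Thus $b_q=0$, and $r$ has the stated order in each case.

For $q'>q$ we have $f-q\ge(1-q/q')f$ on $\Omega_{q'}$. By (3),
$$\beta_q(r)\ge F(\Omega_{q'})-\frac{r}{1-q/q'}.$$
Choose $q'$ with $F(\Omega_{q'})>1-\varepsilon$. For large $n$, we then have $\beta_q(r)>1-\varepsilon$ and $r\le\varepsilon/2$. Theorem 1 and (2) give $d_\varepsilon(\hat s,f)\le r/Q^*(1-\varepsilon/2)$.

If $\alpha_0=1$, this needs only $r\le\varepsilon/2$. Moreover,
$$\varepsilon/2=F\{f\le Q^*(1-\varepsilon/2)\}\le Q^*(1-\varepsilon/2)\lambda(\mathcal X),$$
so $d_\varepsilon(\hat s,f)\le2r\lambda(\mathcal X)/\varepsilon$. The last bound is trivial when $r>\varepsilon/2$. This proves (8). $\square$

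### A.5 Proof of Proposition 2

Call $\{x\in\mathcal X:x_1\in I\}$ a slab when $I$ is an interval, possibly empty. Let $\mathcal G'$ consist of the unions $G\cup S$ of a set $G\in\mathcal G$ and a slab $S$. As $\mathbb I_{G\cup S}=\min\{1,\mathbb I_G+\mathbb I_S\}$, the contraction inequality shows that $\mathcal G'$ satisfies (C2). Choose $\varphi$ of order $n^{-1/2}$ such that $\sup_{\mathcal G'}|\widehat F-F|\le\varphi$ with probability at least $1-\delta$. Work on this event, with $n$ large enough that $6\varphi\le\varepsilon$.

For $1\le k\le n$, let $p_k=k(1-\varepsilon)/n$ and
$$v_k=\inf\{\lambda(G):G\in\mathcal G,\ \widehat F(G)\ge p_k-\varphi\}.$$
By (C1) and (2),
$$\mathrm{MV}^*(p_k)-2\varphi/Q^*(1-\varepsilon)\le v_k\le\mathrm{MV}^*(p_k).$$
Among chains $G_1\subset\dots\subset G_n$ in $\mathcal G'$ with $\widehat F(G_k)\ge p_k+2\varphi$, minimize $\max_k(\lambda(G_k)-v_k)$ to within $1/n$. Set $\check s=\sum_k\mathbb I_{G_k}$.

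There are $\lfloor\varepsilon/(3\varphi)\rfloor$ disjoint slabs, each carrying mass at least $3\varphi$ outside $\Omega^*_{1-\varepsilon}$. One of them, $S$, has volume at most $6\varphi\lambda(\mathcal X)/\varepsilon$. The chain $(\Omega^*_{p_k}\cup S)_k$ is feasible, and its objective is at most $O(\varphi)$.

The selected chain therefore satisfies $F(G_k)>p_k$ and $\lambda(G_k)\le\mathrm{MV}^*(p_k)+O(\varphi)$. Given $\alpha\le1-\varepsilon$, take the first $k$ with $p_k\ge\alpha$. By (1) and (2),
$$\mathrm{MV}_{\check s}(\alpha)\le\lambda(G_k)\le\mathrm{MV}^*(\alpha)+O(\varphi),$$
uniformly in $\alpha$. $\square$

### A.6 Proof of Theorem 2

We may assume $\Lambda\le n$. Work on the event of Proposition 1 and on the event
$$\sup_{\mathcal G}|\widehat F-F|\le\varphi:=2\mathcal R_n+\sqrt{\Lambda/(2n)},$$
which fails with probability at most $e^{-\Lambda}$. Let $E_{\mathcal G}(t)=\sup_{G\in\mathcal G}H_t(G)$, so that $|E_{\mathcal G}-\widehat E|\le\varphi$. Put $\kappa=2\varphi+2/n+8\sqrt{\Lambda/n}$.

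For $1\le j\le n$ and $t\in[t_{j+1},t_j]$, Proposition 1, (5) and (6) give
$$H_t(\bar a_j)\ge H_{t_j}(\bar a_j)\ge E_{\mathcal G}(t)-\kappa.$$
Since $E_{\mathcal G}(\infty)=0$, (5) also gives $E_{\mathcal G}(t_1)\le2\varphi+1/n$, which handles $\bar a_0$ at level $t_1$. Write $\tau_k=t_{j+1}$ for $k=jn+l$. By linearity and Lemma 1,
$$H_{\tau_k}(\psi_k)\ge E_{\mathcal G}(\tau_k)-\kappa,\qquad F(\psi_{n^2})\ge E_{\mathcal G}(0)-\kappa,\qquad\tau_k\lambda(\psi_k)\le1.$$

Given the data, $F(B_k)$ and $\tau_k\lambda(B_k)$ are sums over cells of independent variables in $[0,1/n]$. Their means are $F(\psi_k)$ and $\tau_k\lambda(\psi_k)$, both at most $1$. By Bernstein's inequality, all these sums are within $\xi=\sqrt{2\Lambda/n}+\Lambda/n$ of their means, except with probability $4n^2e^{-\Lambda}$. The three failure probabilities add up to less than $\delta$.

With $r'=\kappa+2\xi$ and $B_0=\emptyset$, we obtain
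$$H_{\tau_k}(B_k)\ge E_{\mathcal G}(\tau_k)-r',\qquad F(B_{n^2})\ge E_{\mathcal G}(0)-r',\qquad F(B_k)-F(B_{k-1})\le r'.$$
Let $a\in\operatorname{conv}(\mathcal G)$ satisfy $F(a)\ge\alpha+2r'$. There is then a first $k$ with $F(B_k)>\alpha$, and $F(B_k)\le\alpha+r'$ for this $k$. As $H_{\tau_k}(a)\le E_{\mathcal G}(\tau_k)$,
$$\tau_k\big(\lambda(B_k)-\lambda(a)\big)\le F(B_k)-F(a)+r'\le0.$$
The set $B_k$ is an upper level set of $\tilde s$, so (1) gives $\mathrm{MV}_{\tilde s}(\alpha)\le\lambda(a)$. Finally, $2r'\le C(\mathcal R_n+\sqrt{\Lambda/n})$. $\square$

### A.7 Proof of Theorem 3

**First step: a family of densities.** Take integers $m,k\ge1$ with $m\ge2$ or $k\ge8$. Take $0<w\le1/(2m)$ and $0<h\le w/2$. For $1\le i\le m$, let $J_i=[\frac12+(i-1)w,\frac12+iw)$, with midpoint $c_i$. Split each $J_i$ into $k$ equal half-open pieces.

For $\sigma\in\{0,1\}^{m\times k}$, set $f_\sigma(x)=\min\{x,2-x\}$ outside $\bigcup_iJ_i$. On the $l$th piece of $J_i$, let $f_\sigma$ run affinely from $c_i-h$ to $c_i+h$ if $\sigma_{il}=0$, and in the opposite direction otherwise.

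Then $f_\sigma$ is a density bounded by $1$, and it maps $J_i$ into the closure of $J_i$. Each $\{f_\sigma\ge t\}$ is therefore the disjoint union of an interval and at most $k$ subintervals of one $J_i$.

The distribution function of $f_\sigma(X_1)$ is continuous. It is strictly increasing on $[0,1]$, because $f_\sigma(x)=2-x$ on $[1,2]$. These properties imply $(\mathrm{MV}^*)'=1/Q^*$ (Clémençon and Thomas, 2018, Proposition 2). Since $Q^*(\alpha)\ge\min\{1/2,\sqrt{1-\alpha}\}$, (C3) holds.

**Second step: separation.** Fix a scoring function $s$ and an index $i$. The mass $\alpha_i=F_\sigma\{f_\sigma>c_i\}$ lies in $(0,3/4]$. Let $B_\sigma$ be the upper level set of $s$ that defines $\mathrm{MV}_s(\alpha_i)$ under $f_\sigma$. Its mass is at least $\alpha_i$, so its regret under $f_\sigma$ satisfies
$$\mathcal E^\sigma_{c_i}(B_\sigma)\le c_i\big(\lambda(B_\sigma)-\mathrm{MV}^*(\alpha_i)\big)\le d_\varepsilon(s,f_\sigma).$$

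Two such sets are nested, say $B_\sigma\subset B_{\sigma'}$. On a piece where $\sigma_{il}\ne\sigma'_{il}$, consider the half on which $f_\sigma>c_i>f_{\sigma'}$. Each of its points is either outside $B_\sigma$ or inside $B_{\sigma'}$. It thus contributes $|f_\sigma-c_i|=|f_{\sigma'}-c_i|$ to one of the two regrets in (3). This function integrates to $wh/(4k)$ over the half piece. Hence
$$d_\varepsilon(s,f_\sigma)+d_\varepsilon(s,f_{\sigma'})\ge\frac{wh}{4k}\max_i\#\{l:\sigma_{il}\ne\sigma'_{il}\}.\tag{10}$$

**Third step: testing.** For $k\ge8$, the Varshamov–Gilbert bound gives at least $2^{k/8}$ words in $\{0,1\}^k$ at Hamming distance at least $k/8$ from each other and from $0$. For $k<8$, use only the word $(1,\dots,1)$.

Consider the zero matrix and the $M$ matrices that have one of these words in one row and zeros elsewhere. Then $M\ge2$ and $\log M\ge(k+\log m)/12$. By (10), a given scoring function has loss below $wh/64$ for at most one of these matrices.

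The Kullback–Leibler divergence of each sample law from the one under the zero matrix is at most
$$2n\int\frac{(f_\sigma-f_0)^2}{f_0}\,d\lambda\le16nwh^2.$$
By Theorem 2.5 of Tsybakov (2009), if these divergences are at most $a\log M$ with $0<a<1/8$, every test has maximal error probability at least
$$\frac{\sqrt M}{1+\sqrt M}\Big(1-2a-\sqrt{\frac{2a}{\log M}}\Big).$$
For $a=1/100$ this exceeds $2/5$. With $c_0=1/20000$, we conclude that
$$nwh^2\le c_0(k+\log m)\ \Longrightarrow\ \inf_{s_n}\max_\sigma\mathbb P_{f_\sigma}\{d_\varepsilon(s_n,f_\sigma)\ge wh/64\}\ge2/5.\tag{11}$$

**Proof of assertion 1.** Let $k=\lfloor V/2\rfloor-1\ge V/5$. For $\theta>0$ with $\theta^\gamma\le1/16$, put
$$h=\theta\Big(\frac{k+\log n}n\Big)^{1/(2+\gamma)},\qquad m=\lfloor h^{-\gamma}/4\rfloor,\qquad w=\frac1{2m}.$$
Then $h^\gamma\le1/8$, $m\ge2$, and $2h\le2h^\gamma\le w\le4h^\gamma$.

We check the margin bound, which is trivial for $u>1$. The part of $\{|f_\sigma-t|\le u\}$ outside $\bigcup_iJ_i$ has volume at most $4u$. If $u\le h$, the part inside has volume at most $uw/h\le4u^\gamma$. If $h<u\le1$, it has volume at most $2(u+w)\le10u^\gamma$, since $|f_\sigma(x)-x|\le w$ there. So $f_\sigma\in\mathcal F(\mathcal G,\gamma)$.

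If $k\le\log n$, then $m\ge2(n/(2\log n))^{\gamma/(2+\gamma)}\ge n^{\gamma/6}$. In all cases, therefore, $k+\log m\ge\frac\gamma6(k+\log n)$. Since $nwh^2\le4\theta^{2+\gamma}(k+\log n)$, (11) applies once $\theta$ is small enough in terms of $\gamma$. The inequality $wh\ge2h^{1+\gamma}$ gives the result.

**Proof of assertion 2.** For $k\in\{1,2,4,\dots\}$, let $\mathcal D_k$ be the class of unions of at most $k$ subintervals of $I_k=[\frac12,\frac12+\frac1{2k})$. Let $\mathcal G_*$ consist of the disjoint unions of an interval and a member of some $\mathcal D_k$.

For a density $f\le1$, put $Z_k=\sup_{D\in\mathcal D_k}|\sum_{i\le n}\epsilon_i\mathbb I_D(X_i)|$. Let $N_k$ count the points $X_1,\dots,X_n$ in $I_k$, so that $\mathbb EN_k\le n/(2k)$. The standard Rademacher bound for a class of VC dimension $2k$ gives
$$\mathbb EZ_k\le C\,\mathbb E\sqrt{kN_k}\le C\sqrt n.$$
Replacing $(X_i,\epsilon_i)$ by an independent copy changes $Z_k$ by at most $\mathbb I_{I_k}(X_i)+\mathbb I_{I_k}(X_i')$. The Efron–Stein inequality then gives $\operatorname{Var}Z_k\le n/k$. Summing over powers of two,
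$$\mathbb E\sup_kZ_k\le\sup_k\mathbb EZ_k+\sum_k\sqrt{n/k}\le C\sqrt n.$$
Intervals contribute at most $C\sqrt n$ more, so $\mathcal R_n\le Cn^{-1/2}$.

Now take $m=1$, $w=1/(2k)$ and $h=w/2$, where $k$ is the least power of two with $k\ge8$ and $k^4\ge n/(32c_0)$. The image of $\lambda$ under $f_\sigma$ is the same as under $\min\{x,2-x\}$. Hence $\lambda\{|f_\sigma-t|\le u\}\le\min\{4u,2\}$, and $f_\sigma\in\mathcal F(\mathcal G_*,\gamma)$. The condition in (11) holds, and $wh=1/(8k^2)$ is of order $n^{-1/2}$. $\square$

## Appendix B. Technical Results

### B.1 A Relative Deviation Bound

We use the following theorem of Li et al. (2001); see also Theorem 2.11 in Har-Peled and Sharir (2011). There is a universal $c\ge1$ with this property. Let $\mathcal D$ have VC dimension at most $v$, where $v\ge1$, and let $P_N$ be the empirical measure of $N$ independent draws from a law $P$. If $a,\nu\in(0,1/2]$ and $Na^2\nu\ge cv\log(e/\nu)$, then with probability at least $1-e^{-v}$,
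$$|P_N(D)-P(D)|\le a\big(P_N(D)+P(D)+\nu\big)\qquad\text{for all }D\in\mathcal D.$$

**Lemma 3.** *Let $\mathcal D$ be a class of subsets of a fixed set $S$, of VC dimension at most $v$, where $v\ge1$. Let $0<\eta\le1$. With probability at least $1-3e^{-v}$, for all $D\in\mathcal D$,*
$$|\widehat F(D)-F(D)|\le\eta F(D)+\frac{Cv}{n\eta}\log\Big(e+\frac{nF(S)\eta^2}v\Big).$$

*Proof.* We may assume $p=F(S)>0$. Put $a=\eta/7$, $P=F(\cdot\mid S)$, $N=n\widehat F(S)$ and $T=2cv\log(e+Na^2/v)$. Condition on the value of $N$, first supposing $N\ge1$, and let $\nu=T/(Na^2)$.

If $\nu\le1/2$, the quoted theorem applies with $(a,\nu)$. Otherwise, apply it with $(a',1/2)$, where $a'=a\sqrt{2\nu}\le2a\nu$. This gives $|P_N-P|\le5a'/2$, a bound that is trivial if $a'>1/2$. In both cases $|P_N-P|\le a(P_N+P+5\nu)$ on $\mathcal D$. Rearranging,
$$|n\widehat F(D)-NP(D)|\le4aNP(D)+10T/a,$$
and this also holds when $N=0$.

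By Bernstein's inequality, $|N-np|\le anp+v/a$ with probability at least $1-2e^{-v}$. On both events,
$$n|\widehat F(D)-F(D)|\le7anF(D)+(3v+10T)/a$$
and $Na^2/v\le2npa^2/v+1$. The lemma follows. $\square$

### B.2 Proof of Lemma 2

On the event $\sup_{\mathcal G}|\widehat F-F|\le\phi$, we have $\Delta\le b_q+2\phi+2/n\le C(b_q+\phi)$. The minimum in the lemma is deterministic, so it remains to prove the other bound with probability at least $1-\delta/2$, for $V<\infty$.

Put $v=V+\Lambda$, $h=(v/(nL))^{1/(2+\gamma)}$, and $\rho=\rho_n(v)=Lh^{1+\gamma}=v/(nh)$.

**First step: a fixed level.** Fix $\tau\ge0$. We show that, with probability at least $1-10e^{-v}$,
$$|(\widehat F-F)(\mathbb I_G-\mathbb I_{\Omega_\tau})|\le\tfrac14\mathcal E_\tau(G)+C\rho\qquad\text{for all }G\in\mathcal G.\tag{12}$$
This is trivial if $h>1$. Otherwise let $h_j=2^jh$, and let $J$ be the largest index with $h_J\le1$.

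Partition $\{f>0\}$ into $S_0,\dots,S_J$ as follows. A point belongs to $S_j$ if $j$ is the largest index in $\{1,\dots,J\}$ with $|f-\tau|>h_jf$ at that point. It belongs to $S_0$ if there is no such index. Then $F(S_j)\le L(2h_j)^\gamma$, by (M) for $j<J$ and because $2h_J>1$ for $j=J$.

Apply Lemma 3 on $S_j$, with parameters $v+j$ and $\eta=h_j/4$, to the two classes
$$\{S_j\cap(G\setminus\Omega_\tau):G\in\mathcal G\},\qquad\{S_j\cap(\Omega_\tau\setminus G):G\in\mathcal G\}.$$
Both have VC dimension at most $V$. The total failure probability is at most $6\sum_je^{-v-j}\le10e^{-v}$. Since $nF(S_j)\eta^2/(v+j)\le8^j$, the left side of (12) is at most
$$\frac14\sum_{j=0}^Jh_jF\big(S_j\cap(G\triangle\Omega_\tau)\big)+C\rho\sum_{j\ge0}(j+1)^22^{-j}.$$
In the first sum, the term $j=0$ is at most $2\rho$. By (3), the remaining terms add up to at most $\mathcal E_\tau(G)$. This proves (12).

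**Second step: all levels.** The function $E$ is continuous, falls from $1$ to $0$, and is strictly decreasing while positive. Define $\tau_i$ by $E(\tau_i)=i/n$ for $1\le i\le n$. Inequality (12) holds at all these levels, except with probability $10ne^{-v}\le\delta/2$.

For any $t\ge q$, some $\tau_i\le t$ satisfies $E(\tau_i)\le E(t)+1/n$. By (4), $\mathcal E_{\tau_i}\le\mathcal E_t+1/n$. For $G\in\mathcal G_t$ and $G'\in\mathcal G$, using $1/n\le\rho$,
$$\mathcal E_t(G)-\mathcal E_t(G')\le\frac2n+(\widehat F-F)(\mathbb I_G-\mathbb I_{G'})\le\frac14\big(\mathcal E_t(G)+\mathcal E_t(G')\big)+C\rho.$$
Rearranging and taking the infimum over $G'$ gives $\Delta\le\frac53b_q+C\rho$. $\square$
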